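# The Cost of Omitting State Augmentation in Dual-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal policies for the **Reach-Always-Avoid** (RAA) and **Reach-Reach** (RR) problems augment the state with a record of the trajectory. We ask how much of that record a stationary stochastic policy can replace by randomizing. Consider a finite Markov decision process in which at most $n$ states offer a choice of action and the optimal success probability is $p$. For episodic RAA, we prove that the success probability of the best non-augmented policy is, in the worst case, exactly

$$\Psi_n(p)=\left(\frac{1-\sqrt{1-p^{1/n}}}{1+\sqrt{1-p^{1/n}}}\right)^{n}.$$

This is within a factor $p$ of $\exp(-2\sqrt{n\log(1/p)})$, and a slippery corridor attains it. For RR, with no episodic assumption, the worst case is $1/2$ at $p=1$, and its logarithm is asymptotic to $\log\Psi_n(p)$ whenever $\Psi_n(p)\to0$. When both targets can be reached almost surely in a fixed order, we also obtain the sharp trade-off with speed: an $M$-fold slowdown buys success probability $M/(M+n)$.

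## 1 Introduction

Hamilton-Jacobi (HJ) methods in reinforcement learning (RL) score a trajectory by its best reward and worst penalty. Sharpless et al. (2026a) extended these methods to two composite tasks. In RAA, the agent must reach a goal and stay clear of hazards both before and afterward. In RR, it must reach two goals in either order.

For deterministic dynamics, their Theorem 3 shows that a policy which tracks the two running extrema is as good as any action sequence. Thus nothing is gained by enlarging the augmentation. Their Figure 3 shows that a deterministic policy can fail without it.

These results leave open how far the augmentation can be dispensed with. The actors used in practice are stochastic, and a stochastic actor can solve a short RR line by wandering between its ends. However, wandering takes time, and under noisy dynamics it also accumulates risk. In this work we quantify both costs, using the two measures reported by Sharpless et al.: probability of success and number of steps.

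**We contribute the following.**

1. For episodic RAA, we determine the worst-case success of non-augmented policies exactly, for every $n$ and $p$ (Theorem 1).
2. For RR, we determine the worst case at $p=1$, and its exponent to leading order as $\Psi_n(p)\to0$ (Theorem 2).
3. For targets that can be reached almost surely in a fixed order, we determine the sharp slowdown factor (Theorem 3). This covers every feasible deterministic RR problem with a fixed initial state.
4. We construct the policy behind all three guarantees by mixing the composed and decomposed policies (Section 6).

## 2 Related Works

**Hamilton-Jacobi Methods.** The RAA and RR decompositions build on the safety and reach-avoid Bellman equations (Fisac et al., 2019; Hsu et al., 2021). They have since been extended to temporal logic (Sharpless et al., 2026b) and to adversarial dynamics (Hirsch et al., 2026). So et al. (2026) construct optimal history-dependent policies for decomposed values. Veviurko et al. (2024) use augmentation to maximize the expected best reward under noise. We instead bound what is achievable without history.

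**Memory in Markov Decision Processes.** Stationary stochastic policies reproduce the occupation measures of general policies in transient models (Altman, 1999). They also suffice for several absorbing targets (Etessami et al., 2008). An occupation measure, however, does not determine the probability of visiting a non-absorbing goal.

Kiefer et al. (2019) exploit the difficulty of not knowing whether a goal has been visited to rule out good Markov strategies for Büchi objectives in countable models. Omidi et al. (2026) show that stationary policies can lose a probability arbitrarily close to one in constrained reach-avoid problems. Those results establish gaps, whereas we need a guarantee for every instance that matches the worst example.

**Imperfect Recall.** A non-augmented agent is absent-minded in the sense of Piccione and Rubinstein (1997). The closest quantitative bounds we know are those of Berker et al. (2025) for finite game trees, which combine a factor for absent-mindedness with a factor for chance nodes. On a play that visits $n$ information sets twice each, with different actions, their first factor is $4^{-n}$. For episodic RAA we obtain the exact factor $\Psi_n(p)/p$, which is independent of the chance structure and approaches $4^{-n}$ only as $p\to0$.

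**Techniques.** We use Doob's $h$-transform and upcrossing argument, and the standard relative-entropy bound for a change of measure. Our flow equation resembles the traffic equations of overloaded queueing networks (Goodman and Massey, 1984). The corridor calculation is a two-dimensional instance of Birkhoff's (1957) contraction of projective distance.

## 3 Problem Definition

Consider a Markov decision process (MDP) with a finite state space $\mathcal S$, finite action sets $\mathcal A(s)$, transition probabilities $P(s'\mid s,a)$, and an initial distribution. A **decision state** is a state with at least two actions. The number of other states is unrestricted.

In RAA, the reward $r$ and negated penalty $q$ define a goal $\mathcal G=\{r>0\}$ and a hazard $\mathcal H=\{q\le0\}$. In RR, two rewards define goals $\mathcal G_j=\{r_j>0\}$. A trajectory **succeeds** if

$$\text{(RAA)}\quad \min\Big\{\max_t r(s_t),\ \min_t q(s_t)\Big\}>0,\qquad\quad \text{(RR)}\quad \min\Big\{\max_t r_1(s_t),\ \max_t r_2(s_t)\Big\}>0 .$$

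Let $p$ be the largest success probability over all policies. It is attained by a policy that records which goals have been visited. A **non-augmented** policy draws each action from a distribution depending only on the current state, so it has neither memory nor a clock. Let $W$ be the supremum of the success probability over these policies.

An RAA instance is **episodic** if every policy almost surely reaches a hazard or an absorbing state. For $n\ge1$ and $p\in(0,1]$, let $W_{\rm RAA}(n,p)$ be the infimum of $W$ over episodic RAA instances with optimum $p$ and at most $n$ decision states. Define $W_{\rm RR}(n,p)$ in the same way over all RR instances. Throughout, $L=\log(1/p)$.

## 4 Where Randomization Fails to Replace History

With deterministic dynamics and a fixed initial state, RAA needs no memory. The agent can follow a simple safe path to a goal from which hazards can be avoided forever, and use an avoid policy at that goal and off the path. Noise changes this.

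### 4.1 A corridor for the RAA problem

Fix $p<1$. The decision states are $1,\dots,n$, and the agent starts at $1$. State $0$ is a safe absorbing exit. State $n+1$ is the goal, and it returns the agent to $n$. There are two actions:

- *Back* moves from $i$ to $i-1$.
- *Forward* moves from $i$ to $i+1$ with probability $p^{1/n}$, and otherwise slips into an absorbing hazard.

An augmented policy walks to the goal and back, succeeding with the optimal probability $p$. A non-augmented policy must use the same random walk in both directions.

This is a longer, noisy relative of the line in Figure 3 of Sharpless et al. (2026a). A comment in their arXiv source anticipates, without proof, that stochastic policies degrade on longer lines.

### 4.2 A fork for the RR problem

With probability $1-p$ the agent starts in a sink. Otherwise it starts in $\mathcal G_1$ or $\mathcal G_2$ with equal probability and moves to a single decision state. The two actions there lead to absorbing states in $\mathcal G_1$ and $\mathcal G_2$, respectively. The optimum is $p$, while $W=p/2$.

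### 4.3 The role of the episodic assumption

Consider one decision state with two actions. The first waits in place. The second visits the goal and returns with probability $p<1$, and otherwise hits a hazard. A non-augmented policy either waits forever or eventually hits the hazard, so $W=0$. Hence, for $p<1$, there is no positive RAA guarantee in terms of $n$ and $p$ alone unless the instances are restricted.

## 5 The Limits of Non-Augmented Policies

All proofs are in the appendix.

### 5.1 The exact worst case for RAA

**Theorem 1.** *For every $n\ge1$ and $p\in(0,1]$, the worst case over episodic instances is*

$$W_{\rm RAA}(n,p)=\Psi_n(p)=\frac{p}{\big(1+\sqrt{1-p^{1/n}}\big)^{2n}} .$$

*For $p<1$, it is attained by the corridor of Section 4.1.*

Thus no arrangement of goals, cycles and random transitions is worse than the corridor. The inequalities $1-p^{1/n}\le L/n$ and $\cosh x\le e^{x^2/2}$, with $\log(1/\Psi_n(p))=2n\operatorname{arccosh}e^{L/(2n)}$, give

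$$p\,e^{-2\sqrt{nL}}\le\Psi_n(p)\le e^{-2\sqrt{nL}} .$$

**Corollary 1.** *Along any sequence of pairs $(n,p)$, the value $W_{\rm RAA}(n,p)$ tends to $1$ if and only if $nL\to0$. It tends to $0$ if and only if $nL\to\infty$.*

For tasks that an augmented policy solves $99\%$ of the time, the worst cases are as follows.

| $n$ | $1$ | $10$ | $100$ | $1{,}000$ | $10{,}000$ |
|---|---|---|---|---|---|
| $\Psi_n(0.99)$ | $0.82$ | $0.53$ | $0.13$ | $0.0018$ | $2\times10^{-9}$ |

In the last column, a forward step slips with probability only about $10^{-6}$.

The guarantee also holds with $n$ equal to the number of states at which an optimal policy's actions before and after reaching the goal differ. To see this, delete all actions that the policy does not use.

### 5.2 The worst case for RR

**Theorem 2.** *For every $n\ge1$ and $p\in(0,1]$,*

$$\frac p2\,\Psi_n(p)^2\le W_{\rm RR}(n,p)\le\min\Big\{\frac p2,\ \Psi_n(p)\Big\}.$$

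*Moreover, there is an absolute constant $C$ such that, with $I=\log(1/\Psi_n(p))$,*

$$I\le\log\frac1{W_{\rm RR}(n,p)}\le I+C\,(1+I^{3/4}).$$

**Corollary 2.** *We have $W_{\rm RR}(n,1)=1/2$. If $nL\to0$, then $W_{\rm RR}(n,p)\to1/2$. If $nL\to\infty$, then $W_{\rm RR}(n,p)=\Psi_n(p)^{1+o(1)}$.*

### 5.3 The trade-off between success and speed

**Theorem 3.** *Consider an RR instance with at most $n$ decision states. Suppose some policy reaches $\mathcal G_2$ in mean time $T<\infty$ and almost surely visits $\mathcal G_1$ no later than its first visit to $\mathcal G_2$. Then, for every $M\ge1$, some non-augmented policy reaches $\mathcal G_2$ in mean time at most $MT$, having visited $\mathcal G_1$ with probability at least*

$$\frac{M}{M+n}.$$

*Conversely, for each $n$ there are deterministic instances, with $T$ arbitrarily large, in which every non-augmented policy with at least this success probability needs mean time at least $M(T-1)+1$.*

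The worst-case slowdown needed for failure probability $\delta$ is therefore $\max\{1,\,n(1-\delta)/\delta\}$.

## 6 The Overflow Policy

We describe the construction for episodic RAA with $p<1$. Let $\pi_0$ be optimal before the goal is reached, and let $\pi_1$ be optimal for avoiding hazards. Let $Q$ and $R$ be their transition kernels, each conditioned on success. Give each state a **capacity** $c(s)$, equal to $M=(1-p^{1/n})^{-1/2}$ times its expected number of visits under $Q$ before the goal.

We send one unit of flow from the initial state. Each state routes flow by $Q$ until its capacity is exhausted, and routes the excess by $R$. The total flow is the least nonnegative solution of

$$y=\mathbf 1_{s_0}+\min\{y,c\}\,Q+(y-c)^+R .\tag{1}$$

The **overflow policy** follows $\pi_0$ at $s$ with probability $\min\{1,c(s)/y(s)\}$, and follows $\pi_1$ otherwise.

The capacities limit the effect of repeated risk to a factor $e^{-ML}$. On the other hand, the policy departs from $\pi_0$ only at saturated states, and each such state sends its full capacity toward the goal. We show that this limits the remaining loss to $e^{-nJ(M)}$, where

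$$J(M)=(M+1)\log(1+1/M)+(M-1)\log(1-1/M).$$

The choice of $M$ above makes the product of the two factors equal to $\Psi_n(p)$.

## 7 Conclusions

For episodic RAA, randomization is guaranteed to retain near-certain success precisely when the optimal failure probability is small compared with $1/n$. For RR it can lose half of the success probability even on tasks that are solvable with certainty. Under deterministic dynamics it can still cost a factor of order $n$ in time.

We have not determined $W_{\rm RR}(n,p)$ exactly for $p<1$. Our policy is also built from the model, and we make no claim that a particular learning algorithm finds it.

---

# Appendix

## Proof Notation

We use one standard fact (Puterman, 1994, Chapter 7). A finite MDP has a deterministic stationary policy that is optimal from every state, both for maximizing an expected nonnegative reward collected on first entering a set and for minimizing an expected total of nonnegative costs.

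**A common form.** In an episodic RAA instance, make the hazards absorbing and give every absorbing state a single action. Set $\mathcal G_1=\mathcal G$, and let $\mathcal G_2$ be the set of safe absorbing states. Almost surely, RAA success is then the same as RR success.

Given an RR instance, cut each trajectory into segments ending at its successive visits to decision states. A segment that never ends is said to end at a new sink $\bot$. Replace each segment by a jump to its endpoint. The jump passes through a *marker* of type 1 if the segment meets $\mathcal G_1$, and then through a marker of type 2 if it meets $\mathcal G_2$. A marker is a new single-action state that stores the rest of the jump. The first jump leaves a new single-action state $s_0$.

This operation preserves the success probability of every policy that depends only on the current state and the set of visited goals. It therefore preserves $p$ and $W$. We may thus assume that the state space is a disjoint union

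$$\{s_0\}\cup D\cup\mathcal G_1\cup\mathcal G_2\cup\{\bot\},\qquad |D|\le n,$$

where only states in $D$ have several actions and $s_0$ is never re-entered.

**The composed policy.** Let $H_j(s)$ be the largest probability of reaching $\mathcal G_j$ from $s$. Put $v=H_2$ on $\mathcal G_1$ and $v=H_1$ on $\mathcal G_2$. Write $X_t$ for the trajectory and $\zeta$ for its first time in $\mathcal G_1\cup\mathcal G_2$.

At the other states, let $v$ be the largest value of $\mathbb E[v(X_\zeta);\zeta<\infty]$. It is attained by a deterministic stationary policy $\pi_0$, with kernel $P_0$. By the Markov property, $v(s_0)=p$. Define

$$Q(s,s')=P_0(s,s')\frac{v(s')}{v(s)}\quad\text{on}\quad S_0=\{s\in D\cup\{s_0\}:v(s)>0\}.$$

The $Q$-chain starts at $s_0$ and stops at $\zeta$. Its law is the $P_0$-law weighted by $v(X_\zeta)\mathbf 1\{\zeta<\infty\}/p$. In particular, $\zeta$ is almost surely finite, and the same holds from any state of $S_0$.

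**The decomposed policy.** Fix an order of the goals, say $G=\mathcal G_1$ and $F=\mathcal G_2$. From now on, all trajectories stop on entering $F$. Write $H=H_2$, and let $\pi_1$ be a deterministic stationary policy attaining $H$, with kernel $P_1$. Define

$$R(s,s')=P_1(s,s')\frac{H(s')}{H(s)}\quad\text{on}\quad S_1=\{s\notin F:H(s)>0\}.$$

This is $P_1$ conditioned on reaching $F$, so it reaches $F$ almost surely. We have $v\le H$ on $G\cup F$ and $P_0H\le H$ elsewhere. Hence $v\le H$ everywhere, and $S_0\subseteq S_1$.

**Capacities.** The RR proof needs more general capacities than Section 6. Fix $M\ge1$, a number $m\ge0$, and a stopping time $\theta$ of the $Q$-chain with values in $\{0,\dots,\zeta\}\cup\{\infty\}$. We assume that either $m\ge1$, or $m=0$ and $\theta\equiv0$. The latter is the *basic choice*. Set

$$\omega_t=m+M\,\mathbf 1\{\theta\le t\},\qquad c(s)=\mathbb E_Q\sum_{t<\zeta}\omega_t\mathbf 1\{X_t=s\},\qquad L_\theta=\mathbb E_Q[-\log v(X_\theta);\theta<\infty].$$

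Then $c(s_0)\ge1$, and $c=0$ outside $S_0$. For the basic choice, $L_\theta=L$.

## A Proof of the RAA Theorem

We first construct the policy and establish two properties of its flow.

**Lemma 1.** *Equation (1), read on $S_1$, has a least nonnegative solution $y$. Put $z=\min\{y,c\}$ and, where $y(s)>0$,*

$$K(s,\cdot)=\frac{z(s)}{y(s)}Q(s,\cdot)+\Big(1-\frac{z(s)}{y(s)}\Big)R(s,\cdot).$$

*The $K$-chain from $s_0$ reaches $F$ almost surely, and its expected number of visits to $s$ is $y(s)$.*

*Proof.* The right side of (1) is continuous and nondecreasing in $y$. Its iterates from $0$ are bounded by the solution of $\bar y=\mathbf 1_{s_0}+cQ+\bar yR$, which is finite because $R$ is transient on $S_1$. They therefore increase to the least solution.

By induction over the iterates, every state with $y(s)>0$ is reachable from $s_0$ under $K$. Since $y=\mathbf 1_{s_0}+yK$, the expected visit counts are at most $y$. All these states are consequently transient. The linear equation then has a unique solution on $\{y>0\}$, so the visit counts equal $y$. ∎

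Let $\pi$ follow $\pi_0$ with probability $z(s)/y(s)$ and $\pi_1$ otherwise. At states carrying no flow, let it follow $\pi_0$. Its kernel in the actual MDP is $P^\pi$. Every transition possible under $K$ is possible under $P^\pi$.

Let $\Sigma=\{s\in S_0:y(s)>c(s)\}$, and let $\sigma$ be the first time in $\Sigma\cup G\cup F$. Since $y(s_0)=1$, we have $\sigma\ge1$. Before $\sigma$ the policy follows $\pi_0$, and up to $\sigma$ the $K$-chain and the $Q$-chain have the same law.

**Lemma 2.** *Let $N(s,s')$ count the transitions from $s$ to $s'$ that start at times $t\ge\sigma$. Then*

$$\mathbb E_K\,N(s,s')\ge\mathbb E_Q[\omega_\sigma N(s,s')].$$

*Proof.* Let $y^+(s)$ be the expected number of visits of the $K$-chain to $s$ at times $t\ge\sigma$. Put $z^+=y^+z/y$, with value $0$ where $y=0$. On $S_0$, put

$$c^+(s)=\mathbb E_Q\sum_{\sigma\le t<\zeta}\omega_\sigma\mathbf 1\{X_t=s\}.$$

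Since $\omega_t$ is nondecreasing, $c^+\le c$. On $\Sigma$ we have $y^+=y$, so $z^+=c\ge c^+$.

For $s\in S_0\setminus\Sigma$ we have $z^+(s)=y^+(s)$ and $X_\sigma\ne s$. Every counted visit to $s$ thus follows a counted transition, which gives

$$z^+(s)\ge\sum_{s'\in S_0}z^+(s')Q(s',s),\qquad c^+(s)=\sum_{s'\in S_0}c^+(s')Q(s',s).$$

Let $Q'$ be the restriction of $Q$ to $S_0\setminus\Sigma$. On that set, subtracting gives $z^+-c^+\ge(z^+-c^+)Q'$. The powers of $Q'$ tend to zero, so $z^+\ge c^+$ there too.

Finally, $y^+(s)K(s,s')\ge z^+(s)Q(s,s')\ge c^+(s)Q(s,s')$. By the Markov property, the two ends of this chain are the expectations in the statement. ∎

**Lemma 3.** *Let $\kappa(s)=\mathrm{KL}\big(K(s,\cdot)\,\|\,P^\pi(s,\cdot)\big)$ and $\mathcal K=\sum_s y(s)\kappa(s)$. Then $\mathcal K\le mL+ML_\theta$.*

*Proof.* Where $v>0$, put $\Phi=\log(H/v)\ge0$. On $S_0$, put $\Delta=\Phi-Q\Phi$. Jensen's inequality gives

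$$-\Delta(s)\le\log\sum_{s':\,v(s')>0}P_0(s,s')\frac{H(s')}{H(s)}\le0 .$$

By joint convexity of relative entropy,

$$\begin{aligned}
y(s)\kappa(s)&\le z(s)\sum_{s'}Q(s,s')\log\frac{v(s')}{v(s)}+\big(y(s)-z(s)\big)\sum_{s'}R(s,s')\log\frac{H(s')}{H(s)}\\
&=z(s)\Delta(s)+y(s)\sum_{s'}K(s,s')\log\frac{H(s')}{H(s)}.
\end{aligned}$$

The last terms telescope along the $K$-chain, and $H=1$ on $F$. Since $z\le c$ and $\Delta\ge0$,

$$\mathcal K\le-\log H(s_0)+\sum_s c(s)\Delta(s)\le-\log H(s_0)+m\,\Phi(s_0)+M\,\mathbb E_Q[\Phi(X_\theta);\theta<\infty].$$

The second step telescopes along the $Q$-chain and uses $\Phi(X_\zeta)\ge0$.

Under either assumption on $m$ and $\theta$, the term $\Phi(s_0)=L+\log H(s_0)$ has coefficient at least one, so it absorbs $-\log H(s_0)$. The result follows from $\Phi\le-\log v$. ∎

The next lemma is deterministic. It will reduce an arbitrary MDP to a line with at most $n$ interior levels. For a sequence of integer levels, let $U_l$ count the steps from a level at least $l$ to a level less than $l$. Write $J_0=\log(1+1/M)$.

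**Lemma 4.** *Let $M>1$ and $1=\rho_0>\rho_1>\dots>\rho_k>\rho_{k+1}=0$. There are numbers $0=\beta_0\le\dots\le\beta_{k+1}$ and $d_l,e_l\ge0$ with the following properties.*

*(a) Every finite sequence $i_0,i_1,\dots$ in $\{0,\dots,k+1\}$ that ends at $k+1$ satisfies*

$$\sum_t\log\frac{1+\beta_{i_t}\rho_{i_{t+1}}}{1+\beta_{i_t}\rho_{i_t}}\ \ge\ \sum_{l=1}^k e_lU_l+\sum_{l=1}^{i_0}d_l-kJ_0 .$$

*(b) We have $J(M)\ge J_0$, and for $0\le i\le k$,*

$$\sum_{l=1}^{i}(Me_l+d_l)\ge-\log\rho_i-k\big(J(M)-J_0\big).$$

*Proof.* Starting from $\beta_0=0$, define $\beta_l$ for $1\le l\le k$ by

$$1+\beta_l\rho_l=(1+1/M)(1+\beta_{l-1}\rho_l),\tag{2}$$

and let $\beta_{k+1}=\beta_k$. For $1\le l\le k+1$, the function

$$\psi_l(\beta)=\log\frac{1+\beta\rho_{l-1}}{1+\beta\rho_l}$$

is nonnegative and increasing on $\beta\ge0$. Put $d_l=\psi_l(\beta_{l-1})$ and $e_l=\psi_l(\beta_l)-d_l$. Note that $e_{k+1}=0$.

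(a) A step from $i$ to $j<i$ contributes

$$\sum_{j<l\le i}\psi_l(\beta_i)\ge\sum_{j<l\le i}(d_l+e_l).$$

A step from $i$ to $j>i$ contributes

$$-\sum_{i<l\le j}\psi_l(\beta_i)\ge-\sum_{i<l\le j}d_l.$$

The sequence moves from a level less than $l$ to a level at least $l$ exactly $U_l+\mathbf 1\{i_0<l\}$ times. The total is therefore at least $\sum_l e_lU_l-\sum_{l>i_0}d_l$. Regrouping terms and using (2) gives

$$\sum_{l=1}^{k+1}d_l=\sum_{l=1}^k\log\frac{1+\beta_l\rho_l}{1+\beta_{l-1}\rho_l}=kJ_0,$$

which proves (a).

(b) Fix $l\le k$ and put $\xi=e^{-d_l}\rho_{l-1}/\rho_l$. By (2), $\beta_l-\beta_{l-1}=(1+\beta_{l-1}\rho_l)/(M\rho_l)$. Hence

$$\frac{1+\beta_l\rho_{l-1}}{1+\beta_{l-1}\rho_{l-1}}=1+\frac\xi M,\qquad e_l=\log\frac{M+\xi}{M+1}.$$

It follows that

$$Me_l+d_l-\log\frac{\rho_{l-1}}{\rho_l}=M\log\frac{M+\xi}{M+1}-\log\xi .$$

Over $\xi>0$, the right side is smallest at $\xi=M/(M-1)$, where it equals $J_0-J(M)$. It vanishes at $\xi=1$, so $J_0\le J(M)$. Summing over $l\le i$ proves (b). ∎

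In the actual MDP under $\pi$, let $h(s)$ be the probability of reaching $F$. Let $u(s)$ be the probability of reaching $F$ after visiting $G$. In particular, $W\ge u(s_0)$.

**Lemma 5.** *Let $M>1$, and define*

$$\mathcal E=\{\theta\le\sigma,\ X_\zeta\in G\},\quad g=\mathbb P_Q(\mathcal E),\quad b=\mathbb P_Q(X_\sigma\notin F),\quad \Gamma=mL+ML_\theta+b\,nJ(M).$$

*If $g>0$, then $u(s_0)\ge pg\,e^{-\Gamma/g}$. If $g=1$, then $u(s_0)\ge e^{-\Gamma}$.*

*Proof.* We proceed in three steps.

1. *Levels.* Every state visited by the $K$-chain has $h>0$, by Lemma 1. On these states put $\rho=u/h$. This equals $1$ on $G$ and $0$ on $F$. Let $\rho_1>\dots>\rho_k$ be its distinct values in $(0,1)$ on $D$, so that $k\le n$. For $s\ne s_0$, define the level $i(s)$ by $\rho(s)=\rho_{i(s)}$.

   On $\mathcal E$, we have $\omega_\sigma\ge M$, and the $Q$-path leads from $X_\sigma$ to $G$. By Lemma 2, its transitions are possible under $K$, and hence under $P^\pi$. Thus $u(X_\sigma)>0$ and $i(X_\sigma)\le k$. The same path has $U_l\ge1$ for each $l\le i(X_\sigma)$. Counting steps from time $\sigma$, Lemma 2 gives

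   $$\mathbb E_K U_l\ge M\,\mathbb P_Q\big(\mathcal E,\ i(X_\sigma)\ge l\big).\tag{3}$$

2. *After time $\sigma$.* For a visited state $s\in D\cup G$, put $f=h+\beta_{i(s)}u$. Then $P^\pi f(s)=f(s)$. Indeed, $h$ and $u$ are both harmonic on $D$, while on $G$ the function $h$ is harmonic and $\beta_0=0$. Jensen's inequality gives

   $$\sum_{s'}K(s,s')\log\frac{f(s')}{f(s)}-\kappa(s)\le\log\frac{P^\pi f(s)}{f(s)}=0 .$$

   Write $f=h\,(1+\beta_{i(s)}\rho)$ and sum along the $K$-chain from $\sigma$ until it reaches $F$. The chain has finite expected length, and the terms in $\log h$ telescope. With $\mathcal K^+=\mathbb E_K\sum_{t\ge\sigma}\kappa(X_t)$, Lemma 4(a) yields

   $$\mathcal K^+\ge\mathbb E_Q\Big[-\log h(X_\sigma)+\sum_{l\le i(X_\sigma)}d_l\,;\ X_\sigma\notin F\Big]+\sum_{l=1}^k e_l\,\mathbb E_KU_l-bkJ_0 .$$

   The integrand is nonnegative, and $\mathcal E\subseteq\{X_\sigma\notin F\}$, so we may restrict the expectation to $\mathcal E$. Now apply (3) and Lemma 4(b). Since $g\le b$ and $k\le n$, we obtain

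   $$\mathbb E_Q[\log u(X_\sigma);\mathcal E]\ge-\mathcal K^+-b\,nJ(M).\tag{4}$$

3. *Before time $\sigma$.* On paths stopped at $\sigma$, the log-likelihood ratio of $Q$ to $P^\pi$ is $\Lambda=\log(v(X_\sigma)/p)\le L$. Hence $u(s_0)\ge\mathbb E_Q[e^{-\Lambda}u(X_\sigma);\mathcal E]$. By Jensen's inequality and (4),

   $$g\log\frac{u(s_0)}g\ge-\mathbb E_Q[\Lambda;\mathcal E]-\mathcal K^+-b\,nJ(M).$$

   In general, $\mathbb E_Q[\Lambda;\mathcal E]\le gL$ and $\mathcal K^+\le\mathcal K$. If $g=1$, then $\mathbb E_Q\Lambda+\mathcal K^+=\mathcal K$. Lemma 3 gives both conclusions. ∎

**Lemma 6.** *In the corridor of Section 4.1, $W\le\Psi_n(p)$.*

*Proof.* Put $\gamma=p^{1/n}$ and $\eta=\sqrt{1-\gamma}$. Let $\phi_i$ be the probability of choosing *forward* at $i$. If some $\phi_i$ is $0$ or $1$, the success probability is zero. Assume otherwise.

Let $x_i$ be the probability of reaching $i-1$ from $i$. Let $w_i$ be the probability of doing so without visiting the goal. The success probability is $x_1-w_1$. We have $x_{n+1}=1$, $w_{n+1}=0$, and

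$$x_i=\frac{1-\phi_i}{1-\phi_i\gamma x_{i+1}},\qquad\text{so that}\qquad\frac{x_i}{1-x_i}=\frac{1-\phi_i}{\phi_i(1-\gamma x_{i+1})}.$$

The same equations hold for $w_i$. Define

$$Z_i=\sqrt{x_i(1-w_i)}+\sqrt{w_i(1-x_i)},\qquad \alpha_i=\frac{x_i-w_i}{Z_i^2}=\frac{\sqrt{x_i(1-w_i)}-\sqrt{w_i(1-x_i)}}{Z_i}.$$

Then $\alpha_{n+1}=1$, and $Z_i\le1$ by Cauchy–Schwarz. Abbreviate $x=x_{i+1}$ and $w=w_{i+1}$. Substituting the formula for the odds cancels $\phi_i$:

$$\alpha_i=\frac{\sqrt{1-\gamma w}-\sqrt{1-\gamma x}}{\sqrt{1-\gamma w}+\sqrt{1-\gamma x}}=\frac{\gamma(x-w)}{\big(\sqrt{1-\gamma w}+\sqrt{1-\gamma x}\big)^2}.$$

Since $1-\gamma w=(1-w)+\eta^2w$, Cauchy–Schwarz gives

$$\sqrt{1-\gamma w}\ge\sqrt{x(1-w)}+\eta\sqrt{w(1-x)} .$$

Adding the same inequality with $x$ and $w$ exchanged shows that the last denominator is at least $(1+\eta)^2Z_{i+1}^2$. Therefore $\alpha_i\le\gamma(1+\eta)^{-2}\alpha_{i+1}$, and $x_1-w_1\le\alpha_1\le\Psi_n(p)$. ∎

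*Proof of Theorem 1.* In the common form of an episodic RAA instance, $F$ leads only to $\bot$. Hence $v=0$ on $F$, and the $Q$-chain always ends in $G$. The basic choice has $g=b=1$, so Lemma 5 gives

$$W\ge\exp\big(-ML-nJ(M)\big)\qquad\text{for every }M>1.\tag{5}$$

We can write $J(M)=M\log(1-M^{-2})+\log\frac{M+1}{M-1}$. For $p<1$, choose $M=(1-p^{1/n})^{-1/2}$. Then $n\log(1-M^{-2})=-L$, and

$$ML+nJ(M)=n\log\frac{M+1}{M-1}=\log\frac1{\Psi_n(p)}.\tag{6}$$

Lemma 6 supplies the matching upper bound. For $p=1$, let $M\to\infty$ in (5), so that $J(M)\to0$ and $W=1$. ∎

## B Proof of the RR Theorem

The kernel $Q$ does not depend on the order of the goals, so Lemma 5 applies to either order. The next lemma divides the risk $L$ between the two.

**Lemma 7.** *Let $p<1$, $I=\log(1/\Psi_n(p))$ and $0<\delta\le1/6$. Every RR instance with optimum $p$ and at most $n$ decision states satisfies*

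$$(1-3\delta)\log\frac pW\le1+\frac{2L}{\delta^2}+(1+2\delta^2)\,I .$$

*Proof.* Let $\nu_j(s)$ be the probability that the $Q$-chain from $s$ ends in $\mathcal G_j$. Let $\theta^*\le\zeta$ be the first time that $\max_j\nu_j(X_t)\ge1-\delta$. Put $\theta_j=\theta^*$ if $\nu_j(X_{\theta^*})\ge1-\delta$, and $\theta_j=\infty$ otherwise. Exactly one of $\theta_1,\theta_2$ is finite.

For $j=1,2$, apply the construction with $G=\mathcal G_j$, $\theta=\theta_j$, $m=\delta^{-2}$, and $M$ as in (6). We mark the resulting objects by the subscript $j$.

The $K$-chain enters $F$ only once, and $\omega_\sigma\ge m$. Summing Lemma 2 over transitions into $F$ gives

$$\mathbb P_Q(\sigma_j<\zeta,\ X_\zeta\notin\mathcal G_j)\le\delta^2.\tag{7}$$

Thus $b_j\le\nu_j(s_0)+\delta^2$, and so $b_1+b_2\le1+2\delta^2$.

On $\{\sigma_j<\theta^*\}$, the chain at time $\sigma_j$ has conditional probability greater than $\delta$ of ending outside $\mathcal G_j$. By (7), this event has probability at most $\delta$. Hence $g_j\ge(1-\delta)\mathbb P_Q(\theta_j<\infty)-\delta$, and so $g_1+g_2\ge1-3\delta$.

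By Jensen's inequality and the definition of $Q$,

$$L_{\theta_1}+L_{\theta_2}=\mathbb E_Q[-\log v(X_{\theta^*})]\le\log\mathbb E_Q[1/v(X_{\theta^*})]\le L .$$

Lemma 5 gives $g_j\log(p/W)\le\Gamma_j+g_j\log(1/g_j)\le\Gamma_j+1/e$. The outer inequality also holds if $g_j=0$. Add these two inequalities, and use $W\le p$ and (6). ∎

*Proof of Theorem 2.* The fork of Section 4.2 gives the upper bound $p/2$. The upper bound $\Psi_n(p)$ is trivial for $p=1$. For $p<1$ it follows from Lemma 6, with the goal and the exit as the two targets.

For the lower bounds, order the goals so that $\mathbb P_Q(X_\zeta\in G)\ge1/2$. The basic choice then has $g\ge1/2$, so Lemma 5 gives

$$W\ge\tfrac p2\exp\big(-2ML-2nJ(M)\big).$$

Optimizing $M$ yields $W\ge\frac p2\Psi_n(p)^2$.

It remains to show that $\log(1/W)\le I+C(1+I^{3/4})$. Since $L\le I$, the bound just proved suffices when $I\le6^4$. Otherwise take $M$ as in (6), and consider two cases.

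- **$L\le I^{1/4}$.** Apply Lemma 7 with $\delta=I^{-1/4}$. Using $(1-3\delta)^{-1}\le1+6\delta$, we get
  $$\log(1/W)\le L+(1+6\delta)\big(1+2I^{3/4}+I+2I^{1/2}\big)=I+O(I^{3/4}).$$

- **$L>I^{1/4}$.** Redirect every state of $F$ to $\bot$. This cannot increase $W$. By the choice of order, it leaves an optimum of at least $p/2$. The proof of (5) applies to the new instance. Since $ML\le I$,
  $$\log(1/W)\le M(L+\log2)+nJ(M)\le I+\frac IL\log2\le I+I^{3/4}.$$

This completes the proof. ∎

## C Proof of the Speed Theorem

*Proof of Theorem 3.* Make $F=\mathcal G_2$ absorbing and pass to the common form. Charge each action at $D\cup\{s_0\}$ the expected duration of its segment, counted until $F$ is entered. Delete actions of infinite cost. Markers cost nothing, and $\bot$ costs one per step.

Let $f_1(s)$ be the least expected cost of reaching $F$. Let $f_0(s)$ be the least such cost among policies that almost surely visit $G$ on the way. Both are nonnegative total-cost problems, since for $f_0$ a premature entry into $F$ can be redirected to $\bot$. We have $f_0\ge f_1$, with equality on $G$, and $f_0(s_0)\le T$.

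In this section, let $\pi_1$ be a deterministic stationary policy attaining $f_1$. Let $\pi_0$ be such a policy that attains $f_0$ when used until $G$ and followed by $\pi_1$. Take

$$Q=P_0\ \text{ on }\ S_0=\{s\in D\cup\{s_0\}:f_0(s)<\infty\},\qquad R=P_1\ \text{ on }\ S_1=\{s\notin F:f_1(s)<\infty\}.$$

Each visit to $D$ costs at least one. Thus $Q$ reaches $G\cap S_1$ and $R$ reaches $F$, almost surely, and $S_0\subseteq S_1$. Lemmas 1 and 2 use only these properties, so they apply with the basic choice of capacities. Here $K=P^\pi$.

**Time.** Put $\Phi=f_0-f_1$ and $\Delta=\Phi-Q\Phi$. The cost of following $\pi_1$ at $s$ is $(f_1-Rf_1)(s)$. The cost of following $\pi_0$ is

$$(f_0-Qf_0)(s)=(f_1-Qf_1)(s)+\Delta(s).$$

Optimality of $f_1$ gives $\Delta\ge0$. By telescoping, the mean time under $\pi$ is

$$f_1(s_0)+\sum_s z(s)\Delta(s)\le f_1(s_0)+\sum_s c(s)\Delta(s)=f_1(s_0)+M\Phi(s_0)\le MT .$$

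**Success.** We have $h=1$ on all visited states, so $\rho=u$. Define levels as in Step 1 of Lemma 5. That step gives $i(X_\sigma)\le k$ and (3), now with $\mathbb P_Q(\mathcal E)=1$.

Fix $1\le l\le k$ and put $\chi=\min\{u,\rho_l\}$. If $u(s)>\rho_l$, then $\chi(s)-K\chi(s)\ge0$. If $s\in D\cup G$ and $u(s)\le\rho_l$, then $s\in D$, so $u$ is harmonic at $s$ and

$$\chi(s)-K\chi(s)=\sum_{s'}K(s,s')\big(u(s')-\rho_l\big)^+\ge(\rho_{l-1}-\rho_l)\,K\big(s,\{u>\rho_l\}\big).$$

Summing from time $\sigma$ gives

$$(\rho_{l-1}-\rho_l)\,\mathbb E_KU_l\le\mathbb E_K\chi(X_\sigma)\le\mathbb E_Ku(X_\sigma)=u(s_0).$$

By (3),

$$M\big(1-u(s_0)\big)=M\sum_{l=1}^k(\rho_{l-1}-\rho_l)\,\mathbb P_Q\big(i(X_\sigma)\ge l\big)\le n\,u(s_0).$$

Hence $u(s_0)\ge M/(M+n)$.

**Sharpness.** Take the corridor without slipping, with the goal as $\mathcal G_1$ and the exit as $\mathcal G_2$. Insert single-action states so that every move among $1,\dots,n+1$ takes $\lambda$ steps. The move to the exit still takes one step, so $T=2\lambda n+1$.

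Consider a non-augmented policy with positive success probability and finite mean time. All its forward probabilities $\phi_i$ lie in $(0,1)$. Let $Y_i$ be the expected number of forward moves from $i$, and put $Y_0=1$. The expected number of backward moves from $i$ is $Y_{i-1}$, so $\phi_i/(1-\phi_i)=Y_i/Y_{i-1}$. By the gambler's ruin formula, the success probability is

$$\Big(1+\sum_{i=1}^n\frac1{Y_i}\Big)^{-1}.$$

If this is at least $M/(M+n)$, then $\sum_{i=1}^n1/Y_i\le n/M$. Cauchy–Schwarz then gives $\sum_{i=1}^nY_i\ge nM$. The mean time is therefore

$$1+2\lambda\sum_{i=1}^nY_i\ge M(T-1)+1 .\qquad∎$$
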